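# A SHORT PROOF THAT GD AND ADAM LEARN DIFFERENT RETRIEVAL RANGES IN FORGETTING ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attention model that fits short training sequences may or may not retrieve correctly from long ones, and the optimizer can decide which. Anonymous (2027) proved this for a two-layer model with a learned forget gate, trained to return the latest value of a queried key. Gradient descent (GD) ends up retrieving exactly two records beyond the largest training lag, while Adam's range grows with its cumulative learning rate. We give a short, self-contained proof of that theorem. For GD, one bounded potential replaces the invariant regions and the learning-rate hierarchy of the original argument. For Adam, we scale the rates so that the embeddings barely move, which reduces their dynamics to an explicit nonnegative kernel. The simpler proof also yields more. The GD cutoff holds for all positive learning-rate multipliers, and the separation holds for every orthogonal initialization, with no large-width assumption.

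## 1 INTRODUCTION

Short training sequences do not determine how a model behaves on long ones, so length generalization depends on which solution training selects. *Latest-value retrieval* makes this concrete. The model reads key–value records and must report the last value assigned to a queried key. Favoring recent records suppresses outdated values, but it also lets newer records of other keys outweigh the target.

Theorem 2 of Anonymous (2027) shows that GD and Adam settle this conflict differently under the same initialization and rates. Its proof is long. The GD half builds an invariant region with six faces, an auxiliary invariant region, and a staged entrance under ordered learning rates. The Adam half compares Gram matrices with a reference differential equation, uses concentration at large width, and maintains invariant intervals for the moments. A further lemma reconciles the two choices of rates. Our proof needs none of these constructions.

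**Our contribution.** We reprove every conclusion of that theorem, including its exact limiting constant (Theorem 1).

- **GD without a rate hierarchy.** We show that the recall examples supply a negligible share of the accumulated gradient. The growth of every parameter then follows from one-dimensional comparisons, for arbitrary positive multipliers.
- **Adam without large width.** Under an explicit family of multipliers, the embeddings stay close to their initial values. The argument is deterministic and works at every width that admits an orthogonal initialization.
- **A common schedule at no cost.** Since GD accepts all multipliers, it accepts those chosen for Adam.

### 1.1 Related work

**The original proof.** The model and the separation are due to Anonymous (2027), and we know of no other proof. We keep several of their ingredients and prove each one here: the retrieval bound (their Proposition 6), the odds and the estimate at zero gap (Lemmas 7 and 8), the Gram recursion (Lemma 14), and the limiting drift of the balance residual (Lemma 16). The observation that Adam's table gradients have a summable tail is also theirs.

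**Forgetting and length generalization.** The recency penalty is that of ALiBi (Press et al., 2022) with a learned slope, or of the Forgetting Transformer (Lin et al., 2025) with data-independent gates. Singh et al. (2026) relate implicit bias to length generalization for retrieval at a fixed offset.

**Optimization tools.** Approximate conservation of layer imbalance under decreasing steps appears in Du et al. (2018). Drift arguments with summable errors are standard in stochastic approximation (Robbins & Siegmund, 1971). Our scaling for Adam borrows the idea of lazy training (Jacot et al., 2018; Chizat et al., 2019). Comparing Adam's moments with the current gradient, relative to a positive proxy, follows Zhang et al. (2024) and Fan et al. (2025). Gronich & Vardi (2026) show that such sign-like behavior depends on the schedule. No result from these papers is assumed below.

## 2 THE RETRIEVAL TASK AND THE MODEL

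### 2.1 Task, population, and error

There are $n\ge2$ keys. An input $X=((a_1,v_1),\dots,(a_L,v_L);?a)$ has values $v_i\in\{\pm1\}$ and queries a key $a$ that occurs in it. The *target* is the last record with key $a$, at index $i_*$. The answer is $y(X)=v_{i_*}$ and the lag is $r(X)=L-i_*+1$.

Training uses calibration, recall, and overwrite rows, where powers denote repetition:

$$\begin{aligned}
&((a,+1);?a),\\
C_\ell&=((a,+1),(b,-1)^{\ell-1};?a), &&2\le\ell\le R,\\
O_j&=((a,-1)^2,(b,-1)^j,(a,+1);?a), &&1\le j\le J_{\max}.
\end{aligned}\tag{1}$$

The three families have probabilities $\kappa>\frac12$, $\omega_C>0$, and $\omega_O>0$. The pair $a\ne b$ and the lag $\ell$ are uniform, and $j$ has a law $(\mathsf q_j)$ with $\mathsf q_1>0$. All signs are reversed with probability $\frac12$. The training loss and the worst-case test error are

$$F(\theta)=\mathbb E\big[-\log P_\theta(y(X)\mid X)\big],\qquad \mathcal E_\theta(r)=\sup_{r(X)\le r}\big(1-P_\theta(y(X)\mid X)\big).\tag{2}$$

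The supremum places no limit on the number of records before the target.

### 2.2 The two-layer model

The parameter $\theta$ consists of tables $Q,K\in\mathbb R^{n\times d}$, stacked as $W=[Q;K]$, and scalars $q,p,u,v,x,w$. Let $\sigma$ be the sigmoid and fix $c_0>0$ and $D\in\mathbb R$. The matching gain, recency penalty, and binding leakage are

$$m=c_0pq,\qquad h=\operatorname{softplus}(x),\qquad \rho=\sigma\big(D-2\operatorname{softplus}(uv)\big).\tag{3}$$

With the convention $a_0=a_1$, the model computes

$$\begin{gathered}z_i=(1-\rho)K_{a_i}+\rho K_{a_{i-1}},\qquad s_i=m\langle Q_a,z_i\rangle-(L-i+1)h,\\ \widehat v=\frac{\sum_ie^{s_i}v_i}{\sum_ie^{s_i}},\qquad P_\theta(y\mid X)=\sigma(yw\widehat v).\end{gathered}\tag{4}$$

The *raw gaps* are $\Delta_{ab}=\langle Q_a,K_a-K_b\rangle$, and we write $M_{ab}=m\Delta_{ab}$.

## 3 RETRIEVAL RANGES OF THE TWO OPTIMIZERS

### 3.1 Data, initialization, and schedule

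The assumptions are those of Anonymous (2027). The population satisfies

$$\Gamma:=\frac{\omega_C}{R-1}>\frac{16}{27}e^D\omega_O.\tag{5}$$

For a fixed $s_0>0$ and a width $d\ge2n$, the initialization satisfies

$$W_0W_0^\top=s_0I_{2n},\qquad q_0=p_0>0,\qquad u_0=v_0>0,\qquad x_0\in\mathbb R,\qquad w_0=0.\tag{6}$$

The base rate is $\eta_t=\eta^*/(t+1)$, and $S_t=\sum_{s<t}\eta_s$. The groups $(q,p)$, $(u,v)$, $x$, $w$, $W$ have multipliers $\alpha_m,\alpha_g,\alpha_x,\alpha_w,\lambda$, collected in a diagonal matrix $\Lambda$. GD is $\theta_{t+1}=\theta_t-\eta_t\Lambda\nabla F(\theta_t)$.

Adam is $\theta_{t+1}=\theta_t+\eta_t\Lambda\mathsf d_t$. With $G_s=-\nabla F(\theta_s)$, its direction is defined coordinatewise by

$$\mathsf d_t=\frac{\langle G\rangle_{\beta_1,t}}{\langle G^2\rangle_{\beta_2,t}^{1/2}+\epsilon},\qquad \langle G\rangle_{\beta,t}=\frac{1-\beta}{1-\beta^{t+1}}\sum_{s\le t}\beta^{t-s}G_s.\tag{7}$$

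Here $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. The stabilizer is $\epsilon=E>0$ on the tables and $\epsilon=0$ on the scalars, with $0/0=0$.

### 3.2 Main result

**Theorem 1 (Separation from every orthogonal initialization).** *Assume (5) and (6). The following hold with thresholds that do not depend on $d$ or $W_0$.*

*(a) For any positive multipliers and all sufficiently small $\eta^*$, GD has a common raw gap $b_t$, positive for $t\ge2$. With $M_t=m_tb_t$,*

$$M_t-(R+1)h_t-\tfrac32\log M_t\longrightarrow\log\frac{2\sqrt{c_0\alpha_m\lambda/(n-1)}\;\omega_C}{(R+1)(R-1)\alpha_x\omega_O\mathsf q_1}.\tag{8}$$

*Moreover $\mathcal E_{\theta_t}(R+2)\to0$, each fixed lag $r\ge R+3$ has a fixed input whose correct-answer probability tends to zero, and the table norms diverge.*

*(b) Take $\lambda>0$, then $\nu>0$, and then $\eta^*>0$ sufficiently small, and set*

$$\alpha_m=\nu^{-1/2},\qquad\alpha_g=\nu^{-1},\qquad\alpha_x=1,\qquad\alpha_w=\nu^2.\tag{9}$$

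*Under Adam the tables converge, and all raw gaps stay above a positive constant once $S_t\ge3$. For some $c_*>0$ independent of $d$ and $W_0$,*

$$\frac{(q_t,p_t,u_t,v_t,h_t,w_t)}{S_t}\to(\alpha_m,\alpha_m,\alpha_g,\alpha_g,\alpha_x,\alpha_w),\qquad\mathcal E_{\theta_t}(\lfloor c_*S_t\rfloor)\to0.\tag{10}$$

Give both optimizers the multipliers of (b), and take $\eta^*$ below both thresholds. Every draw of a random orthogonal initialization satisfies (6). Theorem 2 of Anonymous (2027) therefore follows, with probability one and for every $d\ge2n$.

## 4 WHY A SHORT PROOF IS POSSIBLE: PROOF SKETCHES

**Two pressures govern the gradients.** Recall rows exert a pressure $P_C$ that raises matching and lowers recency. Overwrite rows exert a pressure $P_O$ that raises recency. They can lower matching, but only through the leakage, by at most $\rho P_O$.

**A bounded potential controls GD.** Matching is a product of four trained factors, so it responds to its gradient with a coefficient of order $M^{3/2}$. Hence $-M^{-1/2}$ grows at a rate of at least $cP_C-C\rho P_O$. This potential is bounded above, which gives

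$$\sum_t\eta_tP_{C,t}\le C+C\sum_t\eta_t\rho_tP_{O,t}.$$

Overwrite pressure also drives $\rho$ to zero, so recall pressure is negligible in total. Measured against the accumulated pressure $\tau$, we find $h\asymp M\asymp\tau$ and $\rho=O(\tau^{-2})$. Only two terms of the gradient then survive, and their balance is (8).

**A small parameter controls Adam.** Under (9), $m$ is of order $S^2/\nu$ and $w$ is of order $\nu^2S$. The table gradients are therefore $O(\nu)$, and the tables move by $O(\nu)$ in total. At $W_0$, the gradients of the raw gaps have nonnegative inner products. So the gaps gain order $\nu$ from the linearized dynamics and lose only $O(\nu^2)$ to the error terms. Matching then grows like $S^2$ while recency grows like $S$, giving a range of order $S$.

## 5 DISCUSSION

The GD cutoff does not come from tuning the multipliers. They change the constant in (8), but never the boundary $R+2$. Randomness and width play no part in the separation either. Our Adam multipliers are sufficient, and we do not determine which others work. We also do not treat the extensions to SGD and Gaussian initialization in Anonymous (2027).

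## ORGANIZATION OF THE APPENDICES

Appendix A turns score margins into retrieval guarantees. Appendix B collects inequalities for the loss that involve no dynamics. Appendices C and D prove the two parts of Theorem 1 and are independent of each other.

Norms are Euclidean or Frobenius. Constants $c,C>0$ may change between lines. Unless stated otherwise, they depend only on the population, $c_0,D,s_0,E,\beta_1,\beta_2$, and the initial scalars.

By symmetry, both optimizers keep $q=p$ and $u=v$. Thus $\operatorname{softplus}(uv)\ge\log2$, and throughout we have $\rho/(1-\rho)\le e^D/4$ and $1-\rho\ge c$.

## A UNIFORM RETRIEVAL BOUND

**Lemma 2 (Margins give retrieval).** *Along a parameter sequence, let $M_-\ge0$ and $M_+$ be the smallest and largest $M_{ab}$ over $a\ne b$. If $h,w\to\infty$, $\rho M_+\to0$, and $M_--(r_t-1)h\to\infty$, then $\mathcal E_{\theta_t}(r_t)\to0$.*

*Proof.* The content score of record $i$ falls short of $m\langle Q_a,K_a\rangle$ by $(1-\rho)M_{aa_i}+\rho M_{aa_{i-1}}$, where $M_{aa}=0$. This deficit is nonnegative. It is at most $\rho M_+$ for the target and at least $M_--\rho M_+$ for each newer record. For every input of lag at most $r_t$, two geometric series give

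$$T:=\sum_{i\ne i_*}e^{s_i-s_{i_*}}\le e^{2\rho M_+}\,\frac{e^{-h}+e^{(r_t-1)h-M_-}}{1-e^{-h}}\longrightarrow0.$$

Since $y\widehat v\ge(1-T)/(1+T)$ and $w\to\infty$, the error tends to zero uniformly. □

## B TECHNICAL TOOLS: THE POPULATION GRADIENT

### B.1 Odds and pressures

Fix a key pair and put $M=M_{ab}$. Row $C_\ell$ has mass $\Gamma$, and row $O_j$ has mass $\omega_O\mathsf q_j$. We discard rows of mass zero. Call each non-target record a *competitor*. By (4), its attention weight divided by the target's is

$$U=\exp\big(-(\xi-\psi\rho)M+kh\big),\tag{11}$$

with the following coefficients.

| Row | Competitor | $\xi$ | $\psi$ | $k$ |
|---|---|---|---|---|
| $C_\ell$ | first $b$-record | 1 | 1 | $1$ |
| $C_\ell$ | later $b$-records | 1 | 0 | $2,\dots,\ell-1$ |
| $O_j$ | two stale $a$-records | 0 | 1 | $-j-2,\ -j-1$ |
| $O_j$ | first $b$-record | 1 | 2 | $-j$ |
| $O_j$ | later $b$-records | 1 | 1 | $-j+1,\dots,-1$ |

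Let $T$ be the sum of the odds $U$ in a row. Every competitor has the wrong value, so $y\widehat v=\bar v(T):=(1-T)/(1+T)$. Hence $F=\operatorname{avg}_{a\ne b}\mathcal L(M_{ab},\rho,h,w)$, where

$$\mathcal L=\kappa\operatorname{softplus}(-w)+\sum_{\text{rows}}\text{mass}\cdot\operatorname{softplus}(-w\bar v(T)).\tag{12}$$

The sigmoid, softplus, and log-sum-exp have bounded first and second derivatives. So $\log U$, $\log(1+T)$, $\bar v(T)$, and $F$, together with their gradients and Hessians, are bounded by a polynomial in $\|\theta\|$ that does not depend on $d$.

Put $\sigma_T=\sigma(-w\bar v(T))$. The *pressure* of a competitor is

$$\pi=\frac{\partial\mathcal L}{\partial\log U}=\text{mass}\cdot\frac{2w\sigma_TU}{(1+T)^2}.\tag{13}$$

The pressures in a row sum to $\text{mass}\cdot2w\sigma_T\varphi(T)$, where $\varphi(T)=T/(1+T)^2$. We will use

$$\varphi(T)=\varphi(1/T),\qquad\tfrac14\min\{T,1/T\}\le\varphi(T)\le\min\{T,\tfrac14\},\qquad\Big|\frac{d\log\varphi}{d\log T}\Big|\le1.$$

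Let $P_C$ and $P_O$ be the total recall and overwrite pressures. Set $P=P_C+P_O$, $N=\sum\xi\pi$, and $Y=\sum\psi\pi$. Then

$$\begin{gathered}-\mathcal L_M=N-\rho Y,\qquad\mathcal L_\rho=MY,\qquad\mathcal L_h=\sum k\pi,\\ -\mathcal L_w=\kappa\sigma(-w)+\sum_{\text{rows}}\text{mass}\cdot\bar v(T)\sigma_T.\end{gathered}\tag{14}$$

For $w\ge0$, the table and $|\bar v|\le1$ give

$$\begin{gathered}-\mathcal L_M\ge(1-\rho)P_C-\rho P_O,\qquad-\mathcal L_h\ge P-RP_C,\qquad Y\ge P_O,\\ |\mathcal L_M|\le P\le w,\qquad|\mathcal L_h|\le CP,\qquad\kappa-\sigma(w)\le-\mathcal L_w\le1.\end{gathered}\tag{15}$$

Since $\kappa>\frac12$, we can fix $w_b\in(0,1)$ with $c_w:=\kappa-\sigma(w_b)>0$. Then $-\mathcal L_w\ge c_w$ for $0\le w\le w_b$.

### B.2 Inequalities between pressures

**Lemma 3 (Small gaps increase).** *There is $\delta>0$ such that $-\mathcal L_M\ge cwe^{-h}$ whenever $w\ge0$, $|M|\le\delta$, and $w(|M|-h)\le\delta$.*

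*Proof.* Put $z=e^{-h}$. At $M=0$, row $C_2$ has $T=1/z$, and each overwrite row has $T\le z/(1-z)$. The latter implies $\varphi(T)\le\frac{32}{27}\varphi(z)$. Indeed, for $z\le\frac12$, monotonicity of $\varphi$ on $[0,1]$ bounds the ratio by $(1-z)(1+z)^2\le\frac{32}{27}$. For $z\ge\frac12$, the ratio is at most $\frac14/\frac29=\frac98$.

Moving from $0$ to $M$ changes each $\log\varphi(T)$ by at most $\delta$. In row $C_2$ we have $\bar v(T)=\tanh(-\frac12\log T)\le\max\{|M|-h,0\}$, so $\sigma_T\ge\sigma(-\delta)\ge e^{-\delta}/2$. Therefore $P_C\ge\Gamma e^{-2\delta}w\varphi(z)$ and $P_O\le\frac{64}{27}\omega_Oe^\delta w\varphi(z)$. By (15) and $\rho/(1-\rho)\le e^D/4$,

$$-\mathcal L_M\ge(1-\rho)\,w\varphi(z)\Big(\Gamma e^{-2\delta}-\tfrac{16}{27}e^{D+\delta}\omega_O\Big).$$

The last factor is positive for small $\delta$ by (5). □

**Lemma 4 (Pressure comparisons).** *Let $M,w\ge0$.*

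*(a) $ce^{-Rh}P\le Y\le4e^MN$.*

*(b) $N\le Cwe^{Rh-(1-2\rho)M}$ and $N\le Ce^{2Rh-(1-3\rho)M}P$.*

*(c) If every row has $T\le\frac32$, then $-w\mathcal L_w\le Ce^{2h}P$.*

*(d) If $M\le(R-1)h$ and $\rho\le1/R$, then $P_C\ge cP$.*

*(e) $P_O\ge cwe^{-w-2h-\rho M}$.*

*Proof.* (a) Every overwrite competitor has $\psi\ge1$. In a recall row, the first $b$-record carries at least a fraction $e^{-Rh}/R$ of the odds. This gives the lower bound. A stale record has at most $e^M$ times the odds of the first $b$-record in its row. So stale records contribute at most $2e^MN$ to $Y$, and the others at most $2N$.

(b) Let $T_*$ be the largest $T$ among the rows. Then $\sigma_*:=\sigma_{T_*}$ dominates $\sigma(-w)$ and every $\sigma_T$. By (11) and (13), $N\le Cw\sigma_*e^{Rh-(1-2\rho)M}$. Since $e^{-2h}\le T_*\le Ce^{Rh+\rho M}$, we also have $P\ge cw\sigma_*\varphi(T_*)\ge cw\sigma_*e^{-Rh-\rho M}$.

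(c) Here $P\ge cw\sigma_*\varphi(T_*)\ge cw\sigma_*e^{-2h}$, while $-\mathcal L_w\le\sigma_*$.

(d) Choose $\ell\in\{2,\dots,R\}$ with $(\ell-2)h\le M\le(\ell-1)h$. Row $C_\ell$ has $1\le T\le Re^h$, so $\sigma_T\ge\frac12$ and $P_C\ge cwe^{-h}$. Since $\rho M\le h$ and $\rho\le\frac12$, every overwrite competitor has $U\le e^{-h}$. Hence $P_O\le Cwe^{-h}$.

(e) Row $O_1$ has $e^{-2h}\le T\le3e^{\rho M}$ and $\sigma_T\ge e^{-w}/2$. □

## C PROOF OF THEOREM 1(a)

Fix any positive multipliers, and let constants depend on them. Assume $\eta^*\le1$, so that $S_t\le1+\log(t+1)$. For a function $\Phi(\theta)$, write $\dot\Phi=-\langle\nabla\Phi,\Lambda\nabla F\rangle$. A subscript $t$ denotes evaluation at $\theta_t$.

### C.1 Discretization and Gram dynamics

Call a $C^2$ function $\Phi$ *tame* if $\|\nabla\Phi\|+\|\nabla^2\Phi\|\le Ce^{C\|\theta\|}$. One lemma handles the discretization error of all such functions.

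**Lemma 5 (Summable errors).** *For small $\eta^*$, we have $F_t\le\log2$ for all $t$. Every tame $\Phi$ satisfies*

$$|\Phi_{t+1}-\Phi_t|\le\frac{C_\Phi\eta^*}{\sqrt{t+1}},\qquad\sum_t\big|\Phi_{t+1}-\Phi_t-\eta_t\dot\Phi_t\big|\le C_\Phi(\eta^*)^2.\tag{16}$$

*Proof.* Suppose that $F_{s+1}\le F_s-\frac12\eta_s\|\Lambda^{1/2}\nabla F(\theta_s)\|^2$ for all $s<t$. Since $F_0=\log2$ and $F\ge0$, Cauchy–Schwarz gives

$$\|\theta_t\|\le C(1+\sqrt{S_t})\le C\sqrt{\log(t+2)}.$$

The next step therefore has length at most $C\eta^*(t+1)^{-3/4}$. Along it, any bound of the form $Ce^{C\|\theta\|}$ is $O((t+1)^{1/4})$. In particular $\eta_t\|\nabla^2F\|\le C\eta^*$, so for small $\eta^*$ Taylor's theorem gives the descent inequality at $t$. This closes the induction. Taylor's theorem for $\Phi$ now gives (16), with remainders at most $C_\Phi(\eta^*)^2(t+1)^{-5/4}$. □

A row with $T>\frac32$ has loss at least $w/5$. So $F_t\le\log2$ gives a constant $\bar w$ such that, along the run,

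$$w>\bar w\quad\Longrightarrow\quad\text{every row has }T\le\tfrac32.\tag{17}$$

**Lemma 6 (Matching mobility).** *For small $\eta^*$, all raw gaps have a common value $b$ along the run, and $m\ge m_0/2$. The function $M=mb$ satisfies $\dot M=-\mu\mathcal L_M$. Here $\mu\asymp M^{3/2}$ when $M$ is bounded below by a positive constant, and*

$$\frac{\mu}{M^{3/2}}\to\mu_\infty:=4\sqrt{\frac{c_0\alpha_m\lambda}{n-1}}\qquad\text{as }M\to\infty.\tag{18}$$

*Proof.* Let $\mathsf J=\mathbf1\mathbf1^\top/n$, $\mathsf P=I-\mathsf J$, and $\lambda'=\lambda/(n-1)$. Suppose that $QQ^\top=KK^\top=A\mathsf P+s_0\mathsf J$ and $QK^\top=b\mathsf P$. This holds initially with $(A,b)=(s_0,0)$. All gaps then equal $b$, and the gradient of $F$ with respect to $QK^\top$ is $m\mathcal L_M\mathsf P/(n-1)$.

With $\varepsilon=-\eta_t\lambda'm\mathcal L_M$, one step sends $(Q,K)$ to $(Q+\varepsilon\mathsf PK,\,K+\varepsilon\mathsf PQ)$. This preserves the form of the Gram matrices, with

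$$A\mapsto(1+\varepsilon^2)A+2\varepsilon b,\qquad b\mapsto(1+\varepsilon^2)b+2\varepsilon A,\qquad m\mapsto m(1-\eta_tc_0\alpha_mb\mathcal L_M)^2.\tag{19}$$

View $A=\|\mathsf PQ\|^2/(n-1)$ and $b=\Delta_{12}$ as polynomials in $\theta$. The first-order terms in (19) are

$$\dot A=-2\lambda'mb\mathcal L_M,\qquad\dot b=-2\lambda'mA\mathcal L_M,\qquad\dot m=-2c_0\alpha_mmb\mathcal L_M.$$

Hence $\mu=2c_0\alpha_mmb^2+2\lambda'm^2A$.

Put $\chi=c_0\alpha_m/\lambda'$. The functions $A^2-b^2$ and $m-\chi A$ have $\dot\Phi=0$, so by (16) they stay within $C(\eta^*)^2$ of their initial values. For small $\eta^*$, this gives $m\ge m_0/2$ and $m\asymp A\asymp1+|b|$. As $M\to\infty$, it gives $A\sim b\sim\sqrt{M/\chi}$ and $m\sim\sqrt{\chi M}$. Substituting into $\mu$ proves both claims. □

### C.2 Positivity and drift

**Lemma 7 (Positivity).** *For small $\eta^*$, we have $\inf_{t\ge1}w_t>0$ and $\inf_{t\ge2}M_t>0$. The leakage is nonincreasing, and*

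$$1/\rho_t\ge c\sum_{s<t}\eta_sM_sY_s.\tag{20}$$

*Proof.* The decoder increases strictly when $0\le w\le w_b$. By (16), its steps are shorter than $w_b/2$. So $w_t\ge\min\{w_1,w_b/2\}>0$ for $t\ge1$.

Put $\delta'=\min\{\delta,\delta/\bar w,1/20\}$, and suppose that $0\le M_t\le\delta'$ with $t\ge1$. If $h<M$, then row $O_1$ has $T\ge2e^{-3h}>\frac32$, so $w\le\bar w$ by (17). Lemma 3 therefore applies whether or not $h<M$. It gives $\mathcal L_M<0$, and then $M_{t+1}>M_t$ by (19). The steps of $M$ are shorter than $\delta'/2$, and $M_0=M_1=0$. Hence $M_t\ge\min\{M_2,\delta'/2\}>0$ for $t\ge2$.

Finally, (14) gives $u_{t+1}-u_t=2\eta_t\alpha_gu\sigma(u^2)\rho(1-\rho)MY\ge0$. The function $1/\rho=1+e^{-D}(1+e^{u^2})^2$ is convex in $u$, with derivative $4u\sigma(u^2)(1-\rho)/\rho$. Since $u\ge u_0$, it increases by at least $c\eta_tMY$ at each step. □

Now fix $\eta^*$, and let constants depend on it as well. We consider only times $t\ge2$ and write

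$$\Sigma_s^t[X]=\sum_{s\le i<t}\eta_iX_i,\qquad\tau_t=\Sigma_2^t[P].$$

The increments of $\tau$ are bounded, because $P\le w\le\|\theta\|$. Since $M_t\ge c$, we may treat $M^{\pm1/2}$ and $\log M$ as tame by redefining them smoothly for $M<c/2$.

**Lemma 8 (Drift).** *Let $\Phi$ be tame.*

*(a) Let $X_t\ge0$, and let $B_t\ge0$ be nondecreasing. If $\dot\Phi_t\le X_t$ at all large $t$ with $\Phi_t>B_t$, then $\Phi_t\le C+B_t+\Sigma_2^t[X]$.*

*(b) If $\tau_t\to\infty$, and $\dot\Phi_t\le-cP_t$ at all large $t$ with $\Phi_t>0$, then $\limsup\Phi_t\le0$.*

*Proof.* For (a), sum the increments using (16), starting at the last time $s\le t$ with $\Phi_s\le B_s$, or at time $2$ if there is none. The finitely many early times are absorbed in $C$.

For (b), there are arbitrarily late times with $\Phi_s\le0$, since otherwise $\Phi_t\to-\infty$. Summing from the last such time bounds $\Phi_t$ by one increment plus a tail of the series in (16). Both tend to zero. □

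### C.3 Growth rates and the retrieval boundary

**1. Recall pressure is controlled by leakage.** The potential $\Phi=-M^{-1/2}$ is bounded along the run. By Lemma 6 and (15), $\dot\Phi\ge cP_C-C\rho P_O$. Summing gives, for all $s\le t$,

$$\Sigma_s^t[P_C]\le C+C\,\Sigma_s^t[\rho P_O].\tag{21}$$

**2. Upper bounds.** We claim that

$$h_t\le C(1+\tau_t),\qquad w_t^2\le C+C\,\Sigma_2^t[e^{2h}P],\qquad M_t\le C(1+\tau_t).\tag{22}$$

The first bound follows from $|\dot h|\le CP$. The second follows from Lemma 8(a) with $B=\bar w^2$, using (17) and Lemma 4(c).

For the third, suppose first that $\rho\le\frac14$ eventually. Whenever $M>16Rh$, Lemma 4(b) then gives $\dot M\le CM^{3/2}e^{-M/8}P\le CP$. So Lemma 8(a) applies with $B_t=C(1+\tau_t)$.

Otherwise $\rho>\frac14$ forever, and $\Sigma_2^\infty[MY]<\infty$ by (20). Since $MY\ge cP_O$, (21) shows that $\tau$ is bounded, and hence so is $h$. By Lemma 4(a), the function $\Phi=M^{1/2}$ has $\dot\Phi\le CMP\le CMY$. So $M$ is bounded.

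**3. The accumulated pressure diverges and the leakage vanishes.** If $\tau$ were bounded, then $h,w,M$ would be bounded by (22). Lemma 4(e) would give $P\ge c$, contradicting $\sum\eta_t=\infty$. So $\tau_t\to\infty$. Now (21) forces $\Sigma_2^\infty[P_O]=\infty$, and (20) gives $\rho\to0$. Returning to (21), we obtain for all $s\le t$

$$\Sigma_s^t[P_C]\le C+\frac{\tau_t-\tau_s}{2R}.\tag{23}$$

**4. Recency grows linearly in $\tau$.** The tame function $H=x-e^{-x}$ has $\dot H=-\alpha_x\mathcal L_h\ge\alpha_x(P-RP_C)$. By (23),

$$H_t-H_s\ge\tfrac12\alpha_x(\tau_t-\tau_s)-C.$$

Thus $x\to\infty$ and $H-h\to0$, so the same inequality holds for $h$. In particular $h\asymp\tau$ for large $t$. Inserting the inequality into (22) gives

$$w_t^2\le C+Ce^{2h_t}\sum_{2\le s<t}e^{-\alpha_x(\tau_t-\tau_s)}(\tau_{s+1}-\tau_s)\le Ce^{2h_t},$$

because the sum is a lower Riemann sum for an integral bounded by $1/\alpha_x$.

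**5. Matching keeps up with recency.** By (15), $-\mathcal L_M\ge P_C-\rho P$. So for each fixed $c'>0$ and all large $t$,

$$P_C\ge c'P\quad\Longrightarrow\quad\dot M\ge c\,c'M^{3/2}P.\tag{24}$$

By Lemma 4(d), this applies whenever $M\le(R-1)h$. Lemma 8(b) for $\Phi=B-M$, with $B$ an arbitrary constant, shows that $M\to\infty$. Since $|\dot h|\le CP$, the lemma then applies to $\Phi=(R-1)h-M$ as well. Hence $M\ge(R-1)h-1$ eventually, and $M\asymp\tau$.

For large $t$, let $s$ be the first time with $\tau_s\ge\tau_t/2$. Then $M\ge c\tau_t$ between $s$ and $t$, and $\Sigma_s^t[P_O]\ge c\tau_t$ by (23). So (20) gives $1/\rho_t\ge c\tau_t^2$. In summary, for large $t$,

$$h\to\infty,\qquad(R-1)h-1\le M\le Ch,\qquad\rho M^{3/2}\to0,\qquad w\le Ce^h.\tag{25}$$

**6. The balance.** Put $\Omega=\omega_O\mathsf q_1$ and

$$f=M-(R+1)h-\tfrac32\log M,\qquad z=e^{(R+1)h-M}=\frac{e^{-f}}{M^{3/2}},\qquad\mathcal K=2w\sigma(-w)e^{-2h}.$$

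The limit claimed in (8) is $f_*=\log\dfrac{\mu_\infty\Gamma}{2(R+1)\alpha_x\Omega}$. We have

$$\dot f=\Big(1-\frac3{2M}\Big)\dot M-(R+1)\dot h,\qquad\dot h=-\alpha_x\sigma(x)^2\mathcal L_h.$$

Since $1-2T\le\bar v(T)\le1$, every competitor satisfies

$$(1+T)^{-2}\le\frac{\pi}{\text{mass}\cdot\mathcal Ke^{2h}U}\le e^{2wT}.\tag{26}$$

By (25), $U=(1+o(1))e^{-\xi M+kh}$. Also, recall rows have $T=O(1)$, overwrite rows have $T=O(e^{-2h})$, and $we^{-2h}\to0$. For large $t$ there are two cases.

If $z>1$, then (26) gives $P_O\le C\mathcal K$, while the newest record of $C_R$ gives $P_C\ge c\mathcal K$. By (24), $\dot f\ge P$. In this case $f\le-\frac32\log M<f_*$.

If $z\le1$, then every row has $T=O(e^{-2h})$, so the ratio in (26) tends to one. The newer stale record of $O_1$ has pressure $(\Omega+o(1))\mathcal K$, and the other stale records have $o(\mathcal K)$. The newest record of $C_R$ has pressure $(\Gamma+o(1))z\mathcal K$, and all other $b$-records have $o(z\mathcal K)$. Thus $P\asymp\mathcal K$ and

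$$-\mathcal L_M/\mathcal K=(\Gamma+o(1))z+O(\rho),\qquad-\mathcal L_h/\mathcal K=2\Omega+o(1)+O(z).$$

Using (18), $\rho M^{3/2}\to0$, and $z=o(e^{-f})$, we obtain

$$\dot f/\mathcal K=(\mu_\infty\Gamma+o(1))e^{-f}-2(R+1)\alpha_x\Omega+o(1).$$

For every $\varepsilon>0$, the two cases show that Lemma 8(b) applies to both $f-f_*-\varepsilon$ and $f_*-f-\varepsilon$. This proves (8).

**7. Retrieval.** Now $z\to0$, so all training odds vanish and eventually $-\mathcal L_w\ge\kappa\sigma(-w)$. Hence $w\to\infty$. Since $M-(R+1)h=\frac32\log M+O(1)\to\infty$, Lemma 2 gives $\mathcal E_{\theta_t}(R+2)\to0$.

For $r\ge R+3$, take the input $((a,+1),(b,-1)^{r-1};?a)$. Its newest record has odds $e^{(r-1)h-M}\ge ce^hM^{-3/2}\to\infty$. So $\widehat v\to-1$, and the correct-answer probability tends to zero.

Finally, $\|Q\|^2=\|K\|^2=(n-1)A+s_0\to\infty$. □

## D PROOF OF THEOREM 1(b)

Use the multipliers (9), with $\lambda,\nu\le1$ and $\eta^*\le\frac14$. Constants do not depend on $\eta^*$, and they depend on $\nu$ only when written $c_\nu$ or $C_\nu$.

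The weights of $\langle\cdot\rangle_{\beta,t}$ sum to one and lie between $(1-\beta)\beta^{t-s}$ and $\beta^{t-s}$. By Cauchy–Schwarz, every coordinate of $\mathsf d_t$ has magnitude at most $[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}$. Therefore, at all times,

$$m_t\le C(1+S_t)^2/\nu,\qquad|w_t|\le C\nu^2S_t,\qquad h_t\le C(1+S_t).\tag{27}$$

Since $\eta_t$ decreases, exchanging sums shows that any nonnegative sequence $X$ satisfies

$$\sum_{s\le t}\eta_s\langle X\rangle_{\beta_1,s}\le C\sum_{s\le t}\eta_sX_s.\tag{28}$$

Call a time $t$ *regular* if $w_s\ge0$ and $\|W_s-W_0\|\le1$ for all $s\le t$.

### D.1 Table updates near the initialization

The table gradient is

$$-\nabla_WF=\sum_{a\ne b}\gamma_{ab}\nabla\Delta_{ab},\qquad\gamma_{ab}=-\frac{m\mathcal L_M(M_{ab},\rho,h,w)}{n(n-1)}.$$

Put $\bar\gamma=\max|\gamma_{ab}|$. By (15), $\bar\gamma\le mw$ when $w\ge0$.

**Lemma 9 (Linearized tables).** *Let $t$ be regular.*

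*(a) $\sum_{s\le t}\|W_{s+1}-W_s\|\le C\lambda\sum_{s\le t}\eta_s\bar\gamma_s$.*

*(b) Let $\varepsilon\le1$. If $\|W_s-W_0\|\le\varepsilon$ and $0\le\gamma_{ab,s}\le\varepsilon$ for all pairs and all $s\le t$, then*

$$\Delta_{ab,t+1}-\Delta_{ab,t}\ge\lambda\eta_t\,\langle c\gamma_{ab}-C\varepsilon\bar\gamma\rangle_{\beta_1,t}.$$

*Proof.* We have $\|\nabla_WF\|\le C\bar\gamma$, and every table denominator in (7) is at least $E$. So $\|W_{s+1}-W_s\|\le C\lambda\eta_s\langle\bar\gamma\rangle_{\beta_1,s}$, and (28) gives (a).

In (b), the denominators lie in $[E,E+C\varepsilon]$. Since $\nabla\Delta_{ab}$ is linear in $W$,

$$W_{t+1}-W_t=\frac{\lambda\eta_t}E\Big(\sum_{a'\ne b'}\langle\gamma_{a'b'}\rangle_{\beta_1,t}\nabla\Delta_{a'b'}(W_0)+O\big(\varepsilon\langle\bar\gamma\rangle_{\beta_1,t}\big)\Big).$$

The gap is quadratic in $W$, so its increment is the inner product of this step with $\nabla\Delta_{ab}$ at the midpoint. That gradient equals $\nabla\Delta_{ab}(W_0)+O(\varepsilon)$.

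With $\mathbf e_a$ the standard basis vectors, $\nabla_Q\Delta_{ab}=\mathbf e_a(K_a-K_b)^\top$ and $\nabla_K\Delta_{ab}=(\mathbf e_a-\mathbf e_b)Q_a^\top$. Orthogonality of the rows of $W_0$ gives

$$\big\langle\nabla\Delta_{ab}(W_0),\nabla\Delta_{a'b'}(W_0)\big\rangle=2s_0\mathbf1_{a=a'}(1+\mathbf1_{b=b'})\ge0.$$

Keeping only the term $(a',b')=(a,b)$ proves (b). □

### D.2 Scalar updates

We compare each negative scalar derivative $G$ with a positive envelope $\Pi$. The averages below run over key pairs. Division by $w$ simply removes the factor $w$ from (13), so it is also defined at $w=0$.

| Scalar | $G$ | $\Pi$ |
|---|---|---|
| $q$ | $c_0p\operatorname{avg}[\Delta(N-\rho Y)]$ | $\operatorname{avg}[N+\rho Y]/w$ |
| $u$ | $2v\sigma(uv)\rho(1-\rho)\operatorname{avg}[MY]$ | $\rho\operatorname{avg}[Y]/w$ |
| $x$ | $\sigma(x)\operatorname{avg}[-\mathcal L_h]$ | $\sigma(x)\operatorname{avg}[P]/w$ |
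| $w$ | $\operatorname{avg}[-\mathcal L_w]$ | $\kappa\sigma(-w)+\operatorname{avg}\sum_{\text{rows}}\text{mass}\cdot\sigma_T$ |

**Lemma 10 (Sign-like directions).** *Let $\eta^*$ be small enough given $\nu$. At every regular time with $G_t\ge0$, the corresponding scalar direction satisfies*

$$|\mathsf d_t-1|\,G_t\le C_\nu\eta^*(t+1)^{-1/2}\,\Pi_t.$$

*Proof.* Each $\Pi$ is a finite sum of positive terms. Each term is a product of constants, sigmoids, $U$, and $(1+T)^{-2}$, so its logarithm has a polynomially bounded gradient. The function $G$ is a combination of the same terms, with coefficients that are polynomially bounded together with their gradients. Hence

$$\|\nabla G\|+\|\nabla\Pi\|\le C(1+\|\theta\|)^C\,\Pi.$$

For $i<t$, the segment from $\theta_i$ to $\theta_{i+1}$ has length at most $C_\nu\eta_i(1+S_i)^3$, and $\|\theta\|\le C_\nu(1+S_i)$ on it. Since $S_i\le1+\log(i+1)$, the integral of $C(1+\|\theta\|)^C$ along it is at most $C_\nu\eta^*(i+1)^{-1/2}$.

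The mean of $(i+1)^{-1/2}$ over $t-j\le i<t$ is at most $2/\sqrt t$. So the last $j$ segments contribute at most $j\vartheta_t$, where $\vartheta_t=C_\nu\eta^*(t+1)^{-1/2}$. Grönwall's inequality along these segments gives

$$|G_{t-j}-G_t|\le(e^{j\vartheta_t}-1)\Pi_t\le je^{j\vartheta_0}\vartheta_t\Pi_t.$$

Take $\eta^*$ so small that $\beta_2e^{2\vartheta_0}\le(1+\beta_2)/2$, and recall that $\beta_1<\sqrt{\beta_2}$. The triangle inequalities in weighted $\ell^1$ and $\ell^2$ put both the numerator and the denominator of $\mathsf d_t$ within $C\vartheta_t\Pi_t$ of $G_t$. Since $|\mathsf d_t|\le C$, the claim follows. □

Call a regular time *favorable* if $q,u,w$, and all gaps are at least $c_\nu$, and $N-\rho Y\ge c(N+\rho Y)$ for every pair. At such a time, $G\ge c_\nu\Pi$ for both $q$ and $u$. For small $\eta^*$, their directions therefore satisfy

$$|\mathsf d_t-1|\le\tfrac12(t+1)^{-1/2}.\tag{29}$$

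### D.3 Acquisition, continuation, and scalar speeds

**1. Learning positive gaps.** Let $t_1$ be the first time with $S_t\ge3$, and consider $t\le t_1$. For small $\nu$, (27) gives $|w_t|\le w_b$. By induction, the decoder has $c_w\le G\le1$, so its direction is at least $c_w$. Hence $w_t\ge c_w\nu^2S_t$.

Also $\bar\gamma_t\le m_tw_t\le C\nu$. By induction, Lemma 9(a) gives $\|W_t-W_0\|\le C\lambda\nu$, so these times are regular. The gaps vanish at $W_0$, and therefore $|\Delta_{ab}|\le C\lambda\nu$ and $|M_{ab}|\le C\lambda$. No constant so far depends on $\lambda$. Fix $\lambda$ so small that $|M_{ab}|\le\delta$, and let later constants depend on it.

Lemma 3 now gives $N-\rho Y\ge cw$ for every pair, so $cmw\le\gamma_{ab}\le mw$. For small $\nu$, Lemma 9(b) with $\varepsilon=C\nu$ yields

$$\Delta_{ab,t+1}-\Delta_{ab,t}\ge c\eta_tm_tw_t.\tag{30}$$

The gaps are thus nonnegative. By induction, $G\ge0$ for $q$ and $u$, so $q_t\ge q_0$ and $u_t\ge u_0$.

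Once $S_t\ge1$, (30) gives $\Delta_{ab}\ge c\nu^2$. Since $N+\rho Y\le3P\le3w$, these times are favorable. By (29), $q_t\ge\frac12\alpha_m(S_t-\frac54)$, which is at least $\alpha_mS_t/8$ when $S_t\ge2$. The same holds for $u$ with $\alpha_g$.

In particular, $m_tw_t\ge c\nu$ for $2\le S_t<3$. Summing (30) over these times gives

$$\Delta_{ab,t_1}\ge2c_1\nu\tag{31}$$

for a constant $0<c_1\le c_w$ that does not depend on $\nu$.

**2. Retaining the gaps.** We prove by induction that every $t\ge t_1$ is regular and satisfies

$$\Delta_{ab,t}\ge c_1\nu,\qquad q_t\ge\alpha_mS_t/8,\qquad u_t\ge\alpha_gS_t/8,\qquad w_t\ge c_1\nu^2.\tag{32}$$

This holds at $t_1$. Suppose that it holds from $t_1$ through $t$. At each of these times, (27) and (32) give

$$cS^2\le M_{ab}\le CS^2/\nu,\qquad\rho\le e^{D-2u^2}\le e^{D-S^2/(32\nu^2)}.$$

For small $\nu$, it follows that $\rho e^{M_{ab}}\le e^{-S^2}\le\frac18$. Lemma 4(a) gives $\rho Y\le N/2$, so these times are favorable. Lemma 4(b) and (27) give

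$$N\le Cwe^{CS-cS^2},\qquad0\le\gamma_{ab}\le mN\le C\nu e^{-S}.\tag{33}$$

By Step 1, $0\le\gamma_{ab}\le C\nu e^{-S}$ also holds before $t_1$. Hence $\sum_{s\le t}\eta_s\bar\gamma_s\le C\nu$. We can now check each claim at time $t+1$.

- *Tables.* By Lemma 9(a), their total path length is at most $C\nu\le1$.
- *Gaps.* Apply Lemma 9(b) with $\varepsilon=C\nu$, and sum from $t_1$ using (28). With (31), this gives $\Delta_{ab,t+1}\ge2c_1\nu-C\nu^2\ge c_1\nu$.
- *Factors.* By (29), the directions of $q$ and $u$ are at least $\frac12$.
- *Decoder.* If $w_t\le w_b$, then $G\ge c_w\ge c_w\Pi$, so $w$ increases by Lemma 10. Otherwise $w_{t+1}\ge w_b-C\nu^2\ge c_1\nu^2$.

These requirements on $\nu$, and then on $\eta^*$, do not depend on $t$. This closes the induction. The tables have finite path length, so they converge.

**3. Speeds and retrieval.** If a scalar's direction tends to one, then its ratio to $S_t$ tends to its multiplier, because $S_t\to\infty$. For $q=p$ and $u=v$, this follows from (29).

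For $x$, Lemma 4(e) gives $P_O\ge cwe^{-CS}$, while $P_C\le N\le Cwe^{CS-cS^2}$ by (33). So (15) gives $-\mathcal L_h\ge P/2$ eventually, and then $G\ge c_\nu\Pi$. Lemma 10 yields $x_t/S_t\to1$, and hence $h_t/S_t\to1$.

By (11), all training odds now tend to zero. So the decoder eventually has $G\ge\Pi/2$, and Lemma 10 yields $w_t/S_t\to\alpha_w$.

Finally, (32) gives $M_{ab}\ge2c_*S_t^2$ with $c_*=c_0c_1/128$. Therefore

$$M_--(\lfloor c_*S_t\rfloor-1)h_t\ge(c_*-o(1))S_t^2\to\infty,\qquad\rho M_+\le e^{-S_t^2}\to0.$$

Lemma 2 gives $\mathcal E_{\theta_t}(\lfloor c_*S_t\rfloor)\to0$. □
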